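\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bF}{\mathbf F}
\newcommand{\z}{\mathbf z}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Variance Reduction for Generalized Non-reversible Langevin Monte Carlo with Gaussian Auxiliary Variables}
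\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ni, Wang, Wang and Zhu showed that a constant anti-symmetric perturbation lowers the fluctuation constant $V(h)$ of stochastic gradient generalized Langevin samplers. We determine how far it can be lowered when the matrices and the number $m$ of Gaussian auxiliary variables are all free. For every $L$-smooth potential $U$ on $\R^d$ with a Poincar\'e inequality, where $L\ge1$, and every position observable $h$, we prove
\[
V(h)\ge \frac{2\Cov(h,U)^2}{dL\,\|\cD+\cQ\|_{\op}},
\]
uniformly in $m$. For every $U$, reversible overdamped dynamics attains a refined form of this bound on an explicit observable. For $\cD=I$ and $\|\cQ\|_{\op}\le a$ we find the best constant at every $a$. The resulting bound is asymptotic to $2\pi\Cov(h,U)^2/(dLa)$, so the $a^{-2}$ decay known for linear observables is impossible for any observable correlated with $U$. Conversely, one explicit sparse perturbation achieves $V(h)=O(a^{-1}\log a)$ for all such potentials, convex or not, and all observables with square-integrable gradient. For strongly convex $U$ and $\Cov(h,U)\ne0$, the optimum has exact order $1/\min\{a,m\}$. A sharp bias--variance inequality for the Euler--Maruyama scheme follows.
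\end{abstract}

\section{Introduction}

Many tasks in Bayesian statistics and machine learning require the mean of an observable $h$ under a \emph{Gibbs distribution} $\mu_U\propto e^{-U}$ on $\R^d$. \emph{Langevin algorithms} estimate it by a time average along a discretization of
\begin{equation}\label{eq:od}
d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt2\,dB_t ,
\end{equation}
often with a \emph{stochastic gradient} in place of $\nabla U$ \cite{WT}. Adding a non-reversible drift that preserves $\mu_U$ never increases the asymptotic variance of the continuous-time average \cite{RS,DLP}.

Ni, Wang, Wang and Zhu \cite{NWWZ} carried this principle over to stochastic gradient discretizations of the \emph{generalized non-reversible Langevin dynamics} (GNLD)
\begin{equation}\label{eq:sde}
d\z_t=-(\cD+\cQ)\nabla H(\z_t)\,dt+\sqrt{2\cD}\,d\mathbf B_t,
\qquad \z=(\theta,r)\in\R^{d}\times\R^m .
\end{equation}
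This is the constant-coefficient case of the recipe in \cite{MCF}, with $\cD$ positive definite and $\cQ$ anti-symmetric. Their examples are non-reversible, Hessian-free high-resolution, and gradient-adjusted underdamped Langevin dynamics. All three have
\begin{equation}\label{eq:H}
H(\theta,r)=U(\theta)+\tfrac12\|r\|^2 ,
\end{equation}
with $m=0$ or $m=d$. They prove a central limit theorem (CLT) with a fluctuation constant $V(h)$, and give a condition under which $\cQ$ strictly lowers it. For linear observables of Gaussian targets, their formulas allow $V(h)$ to decay like $\|\cQ\|_{\op}^{-2}$. Each step uses one gradient of $U$ whatever $m$, $\cD$ and $\cQ$ are. We ask how small $V(h)$ can be made by choosing all three.

Two kinds of lower bound follow from the operator and variational formulas in \cite{DLP,DGS}. For $\cD=I$ and $\|\cQ\|_{\op}\le a$ they read
\begin{equation}\label{eq:known}
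V(h)\ge\frac{V_0(h)}{1+a^2},
\qquad
V(h)\ge\frac{2\Cov(h,U)^2}{\mu_U(\|\nabla U\|^2)+m},
\end{equation}
where $V_0(h)$ is the constant for \eqref{eq:od}. The second bound expresses that the anti-symmetric drift conserves $H$. The same obstruction appears for underdamped dynamics in \cite{DNP,YWZ}, and for relaxation times in \cite{EL}. It disappears as $m\to\infty$, so \eqref{eq:known} permits anything between $a^{-2}$ decay and no decay.

On the constructive side, Gaussian auxiliary variables have long been used as heat baths \cite{FKM}, and their coefficients are tuned numerically on harmonic potentials in \cite{CBP}. Arbitrarily fast mixing can be obtained from specially designed mixing flows \cite{CFIN}, which are not of the form \eqref{eq:sde}. For $m=0$, \cite{ZMSZ} selects a constant $\cQ$ by optimizing proxies for mixing and discretization bias. We know of no earlier result that identifies the optimal variance in \eqref{eq:sde}--\eqref{eq:H} for general $U$ when $m$ is unrestricted.

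We prove the following.
\begin{enumerate}[label=(C\arabic*)]
\item A lower bound on $V(h)$ that is inversely \emph{linear} in the size of $\cD+\cQ$ and independent of $m$ (Theorem~\ref{thm:all}). For every potential there is an observable on which reversible overdamped dynamics attains it. On that observable, neither non-reversibility nor auxiliary variables can beat a simple change of clock speed.
\item For $\cD=I$, a lower bound with the best constant at every perturbation strength $a$ (Theorem~\ref{thm:cap}). The Gaussian potential is extremal (Proposition~\ref{prop:gauss}).
\item An explicit $\cQ$ that attains the order $1/a$, exactly for strongly convex $U$ and up to a factor $\log a$ for non-convex $U$ (Theorem~\ref{thm:upper}). It depends on $U$ only through curvature bounds, and does not depend on $h$.
\item A sharp lower bound on the product of $V(h)$ and a first-order bias coefficient of the stochastic gradient scheme, valid for every tuning (Proposition~\ref{prop:bias}).
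\end{enumerate}

\paragraph{Notations.}
The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_{\mathrm F}$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. We set $\mu=\mu_U\otimes\mathcal N(0,I_m)$ and take covariances under $\mu$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mu)$, also for vector-valued functions. The weighted Sobolev space is $H^1(\mu)$; smooth compactly supported functions are dense in it. A \emph{position observable} is a function $h\in L^2(\mu_U)$ of $\theta$ alone.

\section{Model and Assumptions}\label{sec:model}

Throughout, $H$ is given by \eqref{eq:H} with any $m\ge0$, and $M:=\cD+\cQ$.

\begin{assumption}\label{ass:U}
$U\in C^2(\R^d)$ and $\|\nabla^2U\|_{\op}\le L$ everywhere, for some $L\ge1$. The probability measure $\mu_U$ satisfies a Poincar\'e inequality.
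\end{assumption}

This assumption is in force in the whole paper. It follows from the smoothness and dissipativity required in \cite[Assumption~2.1]{NWWZ}, by \cite{BBCG}. It implies that $\mu$ has all moments and satisfies a Poincar\'e inequality. Integration by parts shows that the Fisher matrix satisfies
\[
\bF:=\mu(\nabla H\nabla H^\top)=\begin{pmatrix}\mu(\nabla^2U)&0\\0&I_m\end{pmatrix}\preceq LI .
\]
It is positive definite, because $H$ cannot be constant along a direction.

The generator of \eqref{eq:sde} is $\cA f=-\nabla f^\top M\nabla H+\tr(\cD\nabla^2f)$. We realize it on $L^2(\mu)$ through the closed sectorial form
\[
\cE(f,g):=\mu(\nabla f^\top M\nabla g),\qquad f,g\in H^1(\mu).
\]
Thus $f\in\mathrm{Dom}(\cA)$ and $-\cA f=w$ mean that $f\in H^1(\mu)$, $w\in L^2(\mu)$ and $\cE(f,g)=\ip{w}{g}$ for all $g\in H^1(\mu)$. The operator $\cA$ generates a contraction semigroup $P_t$. Replacing $M$ by $M^\top$ gives the adjoint semigroup $P_t^*$.

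By the Lax--Milgram theorem, the Poisson equation $-\cA\phi=h-\mu(h)$ has a unique mean-zero solution, characterized by
\begin{equation}\label{eq:poisson}
\cE(\phi,g)=\Cov(h,g)\qquad\text{for all }g\in H^1(\mu).
\end{equation}
The fluctuation constant is
\begin{equation}\label{eq:V}
V(h):=2\mu(\nabla\phi^\top\cD\nabla\phi)=2\Cov(h,\phi).
\end{equation}
When $M=I$, the solution $\phi_0$ for a position observable depends only on $\theta$, and $V_0(h)=2\|\nabla\phi_0\|_2^2$.

The algorithm of \cite{NWWZ} is
\begin{equation}\label{eq:em}
\z_{k+1}=\z_k-\eta M\widehat g_{k+1}+\sqrt{2\eta\cD}\,\xi_{k+1},
\end{equation}
where $\widehat g_{k+1}$ estimates $\nabla H(\z_k)$ and the $\xi_k$ are independent standard Gaussian vectors.

\begin{assumption}[Hypotheses of the CLT in \cite{NWWZ}]\label{ass:clt}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $H\in C^4$ has bounded second and third derivatives. For both $f=\nabla H$ and $f=M\nabla H$, one has $(f(\z)-f(\z'))^\top(\z-\z')\ge K_1\|\z-\z'\|^2-K_2$ with $K_1>0$.
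\item Given the past, $\widehat g_{k+1}$ is unbiased, is independent of $\xi_{k+1}$, and has a law that depends only on $\z_k$.
\item For some $p>4$ and uniformly in $\eta$, the conditional $p$-th moment of the gradient error is $O(1+\|\z_k\|^p)$. The initial point is independent of the later noise and has bounded $p$-th moment.
\end{enumerate}
\end{assumption}

Under Assumption~\ref{ass:clt}, \cite[Theorem~3.2]{NWWZ} states that for $h\in C_b^2(\R^{d+m})$ and $N=\lfloor\eta^{-2}\rfloor$,
\begin{equation}\label{eq:clt}
\eta^{-1/2}\Big(\frac1N\sum_{k<N}h(\z_k)-\mu(h)\Big)\Rightarrow\mathcal N(0,V(h))\qquad\text{as }\eta\to0.
\end{equation}
Among our proofs, only that of Proposition~\ref{prop:bias} uses this assumption.

\begin{remark}\label{rem:clt}
Let $U=\frac12\|\theta\|^2+\Phi$, where $\Phi\in C^4$ has bounded derivatives of orders one to three. Then Assumption~\ref{ass:clt}(i) holds for every $(m,\cD,\cQ)$, since $\nabla H(\z)-\z$ is bounded. This class contains both non-quadratic targets tested in \cite{NWWZ}. For it, \eqref{eq:clt} applies to all the schemes constructed below.
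\end{remark}

\section{Main Results}

\subsection{Lower bounds and a matching construction}

We measure the size of the drift by
\[
\Lambda:=\sum_{k=1}^d\sigma_k(\widetilde M)\le dL\,\|\cD+\cQ\|_{\op},
\qquad \widetilde M:=\bF^{1/2}M\bF^{1/2}.
\]
The matrix $-\widetilde M$ is the mean Jacobian of the drift in coordinates where $\bF=I$. Only $d$ of its $d+m$ singular values enter $\Lambda$. Running the clock $c$ times faster multiplies $\Lambda$ by $c$ and divides $V(h)$ by $c$, so $\Lambda V(h)$ does not depend on the clock speed.

\begin{theorem}[Lower bound for all tunings]\label{thm:all}
For every $m$, $\cD$, $\cQ$ and every position observable $h$,
\begin{equation}\label{eq:main}
\Lambda\, V(h)\ge 2\Cov(h,U)^2 .
\end{equation}
For every $U$, equality holds when $m=0$, $\cQ=0$, $\cD$ is any positive definite matrix, and $h=\nabla U^\top\cD\nabla U-\tr(\cD\nabla^2U)$.
\end{theorem}

The comparison in \cite{NWWZ} keeps $\cD$ fixed and varies $\cQ$. For that problem, define
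\[
V^\star_{a,m}(h):=\inf\{V(h):\ \cD=I_{d+m},\ \|\cQ\|_{\op}\le a\}.
\]
This is nonincreasing in $m$, since additional variables can be left uncoupled. Define also
\[
\cI(a):=\inf_\nu\iint\frac{4}{4+(\omega-\omega')^2}\,\nu(d\omega)\,\nu(d\omega'),
\]
where $\nu$ ranges over the probability measures on $[-a,a]$.

\begin{theorem}[Lower bound at a fixed diffusion matrix]\label{thm:cap}
For all $a>0$, $m\ge0$ and position observables $h$,
\begin{equation}\label{eq:cap}
V^\star_{a,m}(h)\ge\frac{2\,\cI(a)}{dL}\Cov(h,U)^2 .
\end{equation}
For every $R\ge1$,
\begin{equation}\label{eq:I}
\frac{\pi}{a+R}\Big(1-\frac2{\pi R}\Big)^2\le\cI(a)\le\frac\pi a ,
\end{equation}
so $a\,\cI(a)\to\pi$ as $a\to\infty$.
\end{theorem}

Proposition~\ref{prop:gauss} shows that $\cI(a)$ cannot be increased at any $a$. The next theorem shows that the order in $a$ is right for every potential, up to a logarithm.

\begin{theorem}[Matching construction]\label{thm:upper}
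Let $h\in H^1(\mu_U)$.
\begin{enumerate}[label=(\roman*)]
\item If $\nabla^2U\succeq\varrho I_d$ with $\varrho>0$, then for all $a,m\ge0$,
\[
V^\star_{a,m}(h)\le\frac{C(\varrho,L)}{1+\min\{a,m/d\}}\,\|\nabla h\|_2^2 .
\]
\item Without convexity, there is an absolute constant $C$ such that for $a\ge2$ and $m\ge d\,a\log a$,
\[
V^\star_{a,m}(h)\le C\,\frac{\log a}{a}\Big(L\,V_0(h)+L^{-1}\|\nabla h\|_2^2\Big).
\]
\end{enumerate}
Each bound is achieved by an explicit $\cQ$ with $O(m)$ nonzero entries. This matrix depends only on $a,m,d,L$ and, in (i), on $\varrho$.
\end{theorem}

\begin{corollary}[Optimal order]\label{cor:order}
Let $h\in H^1(\mu_U)$ and $\Cov(h,U)\ne0$. There are $c,C>0$, depending only on $U$ and $h$, such that
\[
\frac ca\le\inf_mV^\star_{a,m}(h)\le\frac{C\log a}{a},\qquad a\ge2 .
\]
If $U$ is strongly convex, then $c\le\min\{a,m\}\,V^\star_{a,m}(h)\le C$ for all $a,m\ge1$.
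\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:cap} and~\ref{thm:upper} with the second bound in \eqref{eq:known}, which is rederived after Lemma~\ref{lem:S}.
\end{proof}

A larger drift has a cost in discretization error. The target satisfies the equipartition identity $\mu(\nabla H\,\z^\top)=I$. For a law $\mu_\eta$, we measure the error in this identity by
\[
W_\eta:=\bF^{-1/2}\big(\mu_\eta(\nabla H\,\z^\top)-I\big)\bF^{1/2}.
\]

\begin{proposition}[Bias--variance inequality]\label{prop:bias}
Suppose that Assumption~\ref{ass:clt} holds, and that for each small $\eta$ the chain \eqref{eq:em} starts from an invariant law $\mu_\eta$. Then for every position observable $h$,
\begin{equation}\label{eq:bias}
\liminf_{\eta\to0}\ \frac{\|W_\eta\|_{\op}}{\eta}\,V(h)\ge\frac{\Cov(h,U)^2}{d}.
\end{equation}
\end{proposition}

\begin{proof}
Expanding $\mathbb E[\z_1\z_1^\top]=\mathbb E[\z_0\z_0^\top]$ and using $M+M^\top=2\cD$ gives
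\[
\widetilde MW_\eta+W_\eta^\top\widetilde M^\top=\eta\,\widetilde MG_\eta\widetilde M^\top,
\qquad G_\eta:=\bF^{-1/2}\,\mathbb E[\widehat g_1\widehat g_1^\top]\,\bF^{-1/2}.
\]
Choose unit vectors $u,v$ with $\widetilde M^\top u=\sigma_1v$, where $\sigma_1=\sigma_1(\widetilde M)$. Evaluating the quadratic forms at $u$ gives $2v^\top W_\eta u=\eta\sigma_1v^\top G_\eta v$. By conditional Jensen,
$v^\top G_\eta v\ge\mu_\eta\big((v^\top\bF^{-1/2}\nabla H)^2\big)$.

Stationarity, \eqref{eq:clt} and bounded convergence give $\mu_\eta(f)\to\mu(f)$ for $f\in C_b^2$, so $\mu_\eta\to\mu$ weakly. Hence $\liminf v^\top G_\eta v\ge1$, and $\liminf\|W_\eta\|_{\op}/\eta\ge\sigma_1/2\ge\Lambda/(2d)$. Now apply Theorem~\ref{thm:all}.
\end{proof}

\begin{remark}
An average of $N$ iterates has leading-order variance $V(h)/(N\eta)$. So \eqref{eq:bias} bounds the leading-order product of bias and variance from below by $\Cov(h,U)^2/(dN)$, for every tuning. The matrix $W_\eta$ involves the full state $(\theta,r)$. We do not claim a lower bound on the bias of $h$ itself.
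\end{remark}

\subsection{Proofs of Theorems~\ref{thm:all} and~\ref{thm:cap}}

Replacing $h$ by $-h$ if necessary, we may assume $\Cov(h,U)>0$; both bounds are trivial when the covariance is zero. We first reduce the Poisson equation to matrices. The key point is (iii) below: a certain matrix of size $d+m$ has at most $d$ positive eigenvalues.

\begin{lemma}[Reduction to matrices]\label{lem:S}
The matrix $S:=\mu(\nabla\phi\,\nabla H^\top)$ is symmetric. With $Y:=SM+M^\top S$,
\begin{enumerate}[label=(\roman*)]
\item $V(h)\ge2\tr(\cD S\bF^{-1}S)$;
\item $\tr Y=2\tr(\cD S)=2\Cov(h,U)$;
\item the lower right $m\times m$ block of $Y$ is zero. In particular, $Y$ has at most $d$ positive eigenvalues.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f\in C_c^\infty$, the matrix $\mu(\nabla f\,\nabla H^\top)=\mu(\nabla^2f)$ is symmetric. By density, so is $S$. The second moment matrix of $\nabla\phi-S\bF^{-1}\nabla H$ equals $\mu(\nabla\phi\nabla\phi^\top)-S\bF^{-1}S$ and is positive semidefinite. This gives (i).

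Suppose that $\nabla g=B\nabla H$ for a constant symmetric matrix $B$. Then \eqref{eq:poisson} reads
\[
\Cov(h,g)=\mu(\nabla\phi^\top MB\nabla H)=\tr(SMB)=\tfrac12\tr(YB).
\]
The choice $g=H$, $B=I$ gives (ii), because $\theta$ and $r$ are independent. Next take $g=\frac12r^\top B_0r$ and $B=\mathrm{diag}(0,B_0)$, with $B_0$ any symmetric $m\times m$ matrix. Then $\Cov(h,g)=0$, so the lower right block of $Y$ vanishes. A subspace on which $Y$ is positive definite therefore meets $\{0\}\times\R^m$ only at $0$, and has dimension at most $d$.
\end{proof}

By Cauchy--Schwarz, $\tr(\cD S)^2\le\tr(\cD\bF)\tr(\cD S\bF^{-1}S)$. Thus (i) and (ii) alone give the second bound in \eqref{eq:known}. The next lemma uses (iii) to remove the dependence on $m$. It is similar in spirit to the Berger--Shaw trace inequality \cite{BS} and to Pendry's bound on the heat carried by one channel \cite{Pen}, but uses neither.

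\begin{lemma}[A trace inequality]\label{lem:trace}
Let $A$ be a real square matrix of size at least $d$, with $A_s:=\frac12(A+A^\top)\succ0$. Let $X$ be symmetric with $\tr(A_sX)>0$. If $XA+A^\top X$ has at most $d$ positive eigenvalues, then
\[
\tr(A_sX)^2\le\tr(A_sX^2)\sum_{k=1}^d\sigma_k(A).
\]
\end{lemma}

\begin{proof}
For $t>0$ put $E_2=(I+t^2X^2)^{-1/2}$ and $E_1=tXE_2$. Then $E_1^2+E_2^2=I$, and
\[
Z:=tE_2(XA+A^\top X)E_2=
\begin{pmatrix}E_1\\E_2\end{pmatrix}^{\!\top}
\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}
\begin{pmatrix}E_1\\E_2\end{pmatrix}.
\]
By the first expression and Sylvester's law of inertia, $Z$ has at most $d$ positive eigenvalues. By the second, $Z$ is an isometric compression of a matrix with eigenvalues $\pm\sigma_k(A)$. Cauchy interlacing bounds the $k$-th largest eigenvalue of $Z$ by $\sigma_k(A)$. Hence
\[
\sum_{k=1}^d\sigma_k(A)\ge\tr Z=\tr\big(A_s\,2tX(I+t^2X^2)^{-1}\big)\ge2t\tr(A_sX)-t^2\tr(A_sX^2).
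\]
The last step uses $A_s\succ0$ and the identity
\[
\frac{2s}{1+s^2}-(2s-s^2)=\frac{s^2(1-s)^2}{1+s^2}\ge0,\qquad s\in\R .
\]
Take $t=\tr(A_sX)/\tr(A_sX^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $A=\widetilde M$ and $X=\bF^{-1/2}S\bF^{-1/2}$. Then $XA=\bF^{-1/2}SM\bF^{1/2}$ has the same lower right block as $SM$. So the lower right block of $XA+A^\top X$ vanishes, and this matrix has at most $d$ positive eigenvalues. By Lemma~\ref{lem:S}, $\tr(A_sX)=\Cov(h,U)$ and $\tr(A_sX^2)\le V(h)/2$. Lemma~\ref{lem:trace} now gives \eqref{eq:main}.

In the stated equality case, $h=-\cA U$ and $\phi=U-\mu(U)$. Therefore $\frac12V(h)=\Cov(h,U)=\tr(\cD\bF)=\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Let $\cD=I$ and $\|\cQ\|_{\op}\le a$. Lemma~\ref{lem:S}(i) gives $V(h)\ge2\|S\|_{\mathrm F}^2/L$. Pass to a unitary basis in which $\cQ=\mathrm{diag}(i\omega_j)$, with $|\omega_j|\le a$. In this basis $Y_{jk}=(2+i(\omega_k-\omega_j))S_{jk}$.

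Let $p(s)=1/(\pi(1+s^2))$ be the Cauchy density. Its convolution identity is
\begin{equation}\label{eq:cauchy}
\frac4{4+(\omega-\omega')^2}=2\pi\int_\R p(s-\omega)\,p(s-\omega')\,ds .
\end{equation}
Define $Y^s_{jk}:=p(s-\omega_j)^{1/2}\,Y_{jk}\,p(s-\omega_k)^{1/2}$. Then
\[
4\|S\|_{\mathrm F}^2=2\pi\int_\R\|Y^s\|_{\mathrm F}^2\,ds .
\]
The Hermitian matrix $Y^s$ is congruent to $Y$, so its positive part $Y^s_+$ has rank at most $d$. Put $q_j=\max\{Y_{jj},0\}$. Since $Y^s_+\succeq Y^s$ and $Y^s_+\succeq0$, the $j$-th diagonal entry of $Y^s_+$ is at least $p(s-\omega_j)q_j$. Therefore
\[
\|Y^s\|_{\mathrm F}^2\ge\frac1d(\tr Y^s_+)^2\ge\frac1d\Big(\sum_jp(s-\omega_j)q_j\Big)^2 .
\]
Integrate in $s$ and use \eqref{eq:cauchy} again. Since $\sum_jq_j\ge\tr Y=2\Cov(h,U)$, we obtain
\[
4\|S\|_{\mathrm F}^2\ge\frac1d\sum_{j,k}\frac{4q_jq_k}{4+(\omega_j-\omega_k)^2}\ge\frac{4\,\cI(a)}d\Cov(h,U)^2 .
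\]
This proves \eqref{eq:cap}.

The uniform measure on $[-a,a]$ gives $\cI(a)\le\pi/a$. For any admissible $\nu$, the double integral defining $\cI(a)$ equals $2\pi\int(p*\nu)^2$. The density $p*\nu$ has mass at least $1-2/(\pi R)$ on $[-a-R,a+R]$. Cauchy--Schwarz on this interval gives the lower bound in \eqref{eq:I}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We couple each coordinate of $\theta$ to a bank of oscillators, as in the heat bath models of \cite{FKM}. The weights are chosen so that the memory kernel is nonnegative and sharply peaked, while all frequencies stay below $a$. The bath then acts approximately as a large additional mobility for $\theta$. To make this precise, we differentiate the Poisson equation.

\begin{lemma}[Gradient of the Poisson solution]\label{lem:grad}
If $h\in H^1(\mu_U)$, then each component of $\nabla\phi$ belongs to $\mathrm{Dom}(\cA)$, and
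\[
-\cA\nabla\phi+\nabla^2H\,M^\top\nabla\phi=\nabla_{\z}h .
\]
\end{lemma}

\begin{proof}
The diffusion matrix is constant and positive definite, and the drift is $C^1$. Interior elliptic regularity gives $\phi\in H^3_{\rm loc}$, so the identity holds almost everywhere. Thus $w=\partial_i\phi$ lies in $L^2(\mu)\cap H^2_{\rm loc}$ and solves $-\cA w=f$ locally, with $f\in L^2(\mu)$.

For $\chi\in C_c^\infty$ with $0\le\chi\le1$, testing against $\chi^2w$ gives
\[
\mu(\chi^2\nabla w^\top\cD\nabla w)=\mu(f\chi^2w)-2\mu(\chi w\,\nabla w^\top M\nabla\chi).
\]
By Young's inequality, $\|\chi\nabla w\|_2^2\le C_M(\|f\|_2\|w\|_2+\|w\nabla\chi\|_2^2)$. Letting $\chi\uparrow1$ with $\|\nabla\chi\|\le1$ shows $w\in H^1(\mu)$. The identity $\cE(w,g)=\ip fg$ then extends from $g\in C_c^\infty$ to all $g\in H^1(\mu)$.
\end{proof}

Fix a period $T\ge1$ and set $\Delta=2\pi/T$. For $b=n\Delta$ with $n$ a positive integer, consider the Jackson kernel
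\[
\kappa_b(t):=\Big(\frac{\sin(bt/2)}{n\sin(\Delta t/2)}\Big)^4=\sum_{|l|\le2n-2}p^b_l\,e^{il\Delta t}.
\]
Its coefficients form the symmetric probability vector $p^b=q*q$, where $q_l=(n-|l|)_+/n^2$. They satisfy
\begin{equation}\label{eq:coef}
p^b_l\le\frac1n\quad\text{for all }l,\qquad p^b_l\ge\frac1{22n}\quad\text{for }|l|\le\frac n2 .
\end{equation}
For the second bound, note that there are at least $n/4$ integers $j$ with $|j|\le n/4$. Each has $q_j\ge3/(4n)$ and $q_{l-j}\ge1/(4n)$.

\begin{lemma}[Kernel estimates]\label{lem:kernel}
Let $1\le\gamma\le b$. For any contraction semigroup $P_t$ on $L^2(\mu)$ with generator $\cA$, define
\[
\mathsf K_bf:=b\int_0^\infty e^{-\gamma t}\kappa_b(t)P_tf\,dt,\qquad k_b:=b\int_0^\infty e^{-\gamma t}\kappa_b(t)\,dt .
\]
There are absolute constants $0<c_0\le1\le C_0$ such that $c_0\le k_b\le C_0$ and
\begin{align}
\|\mathsf K_bf-k_bf\|_2&\le C_0\big(b^{-1}\|\cA f\|_2+e^{-T/4}\|f\|_2\big),\qquad f\in\mathrm{Dom}(\cA),\label{eq:K1}\\
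b\int_0^\infty te^{-\gamma t}\kappa_b(t)\,dt&\le C_0\big(b^{-1}+e^{-T/4}\big).\label{eq:K2}
\end{align}
\end{lemma}

\begin{proof}
On $[0,1/b]$ we have $\kappa_b\ge(2/\pi)^4$ and $e^{-\gamma t}\ge e^{-1}$, which gives $c_0$. For $|t|\le T/2$ we have $\kappa_b(t)\le\min\{1,(\pi/(bt))^4\}$. Hence
\[
\int_0^{T/2}\kappa_b\,dt\le\frac{4\pi}{3b},\qquad\int_0^{T/2}t\,\kappa_b\,dt\le\frac{\pi^2}{b^2}.
\]
The kernel is even and $T$-periodic, and $(1+t)e^{-t}\le2e^{-t/2}$. Summing over periods gives
\[
b\int_{T/2}^\infty(1+t)e^{-t}\kappa_b\,dt\le\frac{16\pi}3\sum_{j\ge1}e^{-(j-1/2)T/2}\le Ce^{-T/4}.
\]
These estimates give $k_b\le C_0$ and \eqref{eq:K2}. For \eqref{eq:K1}, bound $\|P_tf-f\|_2$ by $t\|\cA f\|_2$ when $t\le T/2$, and by $2\|f\|_2$ otherwise.
\end{proof}

\paragraph{The construction.}
Let $1\le\lambda\le b$. Let $J$ be the block diagonal matrix of size $4n-3$ with one $1\times1$ zero block and the blocks $l\Delta\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, $1\le l\le2n-2$. Set
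\[
v:=\sqrt{\lambda b}\,\Big(\sqrt{p^b_0},\ \sqrt{2p^b_1},0,\ \ldots,\ \sqrt{2p^b_{2n-2}},0\Big)^{\!\top},
\qquad\text{so that}\qquad v^\top e^{tJ}v=\lambda b\,\kappa_b(t).
\]
Using $d(4n-3)$ auxiliary variables, define
\begin{equation}\label{eq:Mgamma}
M_\gamma:=\begin{pmatrix}1&-v^\top\\v&\gamma I+J\end{pmatrix}\otimes I_d,\qquad1\le\gamma\le b .
\end{equation}
The proposed sampler is $M_1$. It has $\cD=I$ and $\|\cQ\|_{\op}\le\|v\|+\|J\|_{\op}\le3b$. The values $\gamma>1$ are used only in the proof.

Let $\phi_\gamma$ and $V^{(\gamma)}$ be the Poisson solution and fluctuation constant for $M_\gamma$, and let $\cA$ and $P_t$ refer to $M_\gamma$. Put $x=\nabla_\theta\phi_\gamma$ and $y=\nabla_r\phi_\gamma$. We view $y$ as a column of $4n-3$ functions with values in $\R^d$. Lemma~\ref{lem:grad} gives
\[
-\cA x+\nabla^2U\,(x+v^\top y)=\nabla h,\qquad(\gamma-J-\cA)y=vx .
\]
Since $J$ commutes with $\cA$, the second equation can be solved for $y$. This yields
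\begin{equation}\label{eq:xy}
y=\int_0^\infty e^{-\gamma t}e^{tJ}v\,P_tx\,dt,\qquad
-\cA x+\nabla^2U\,(x+\lambda\mathsf K_bx)=\nabla h .
\end{equation}
As $\|\mathsf K_bx\|_2\le C_0\|x\|_2$, we obtain
\begin{equation}\label{eq:Ax}
\|\cA x\|_2\le\|\nabla h\|_2+2C_0L\lambda\|x\|_2 .
\end{equation}
The equation for $\phi_0$ gives $\Cov(h,\phi_\gamma)=\ip{\nabla_\theta\phi_0}{x}$. Together with \eqref{eq:V}, this shows
\begin{equation}\label{eq:Vx}
2\gamma\|y\|_2^2\le V^{(\gamma)}\le\sqrt{2V_0(h)}\,\|x\|_2 .
\end{equation}

\subsubsection{Completing the proof for strongly convex potentials}

Take $\gamma=1$. Choose $T\ge1$ and $\delta\in(0,1]$, depending only on $\varrho$ and $L$, so that
\[
2C_0^2L^2\delta+C_0Le^{-T/4}\le\tfrac12\varrho c_0 .
\]
Set $n=\lfloor\min\{a/(3\Delta),\,m/(4d)\}\rfloor$, $b=n\Delta$ and $\lambda=\delta b$. The constraints on $a$ and $m$ are then respected.

The Poincar\'e constant of $\mu_U$ is at most $1/\varrho$, so $V_0(h)\le2\varrho^{-2}\|\nabla h\|_2^2$. Hence $\cQ=0$ proves the claim when $\min\{a,m/d\}$ is below any fixed threshold depending on $\varrho$ and $L$. Above a suitable such threshold, $\lambda\ge1$ and $\lambda\ge c(\varrho,L)\min\{a,m/d\}$.

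Pair the second equation in \eqref{eq:xy} with $x$ and use $\ip{x}{-\cA x}\ge0$. By \eqref{eq:K1} and \eqref{eq:Ax},
\begin{align*}
\|\nabla h\|_2\|x\|_2
&\ge\varrho c_0\lambda\|x\|_2^2-L\lambda\|x\|_2\|\mathsf K_bx-k_bx\|_2\\
&\ge\tfrac12\varrho c_0\lambda\|x\|_2^2-C_0L\delta\|\nabla h\|_2\|x\|_2 .
\end{align*}
Thus $\|x\|_2\le C(\varrho,L)\|\nabla h\|_2/\lambda$, and \eqref{eq:Vx} proves (i). \qed

\subsubsection{Completing the proof for non-convex potentials}

Without convexity, the preceding pairing has no useful sign. Instead, we bound $V^{(\gamma)}$ at a large artificial damping $\gamma$, and show that lowering $\gamma$ to $1$ costs only a constant factor. A differential inequality in an artificial damping is the device behind Mourre's method in spectral theory \cite{Mou}. A formula for the derivative of the variance in the friction, in terms of the forward and adjoint Poisson solutions, appears for underdamped dynamics in \cite{CKLP}.

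Below, $C$ denotes absolute constants. Put $C_1=8C_0^2/c_0$ and $T=4\log a$, so that $e^{-T/4}=1/a$. Let $b$ be the largest multiple of $\Delta$ not exceeding $a/3$, and set
\[
\lambda:=\frac{b}{L\log a}.
\]
Let $b'$ be the smallest multiple of $\Delta$ with $b'\ge C_1L\lambda$.

For any absolute constant $C_2$, the choice $\cQ=0$ proves the claim when $a/\log a\le C_2L$. We may therefore assume $a/\log a>C_2L$, with $C_2$ so large that
\begin{equation}\label{eq:params}
b\ge\frac a4,\qquad1\le\lambda\le b,\qquad1\le b'\le2C_1L\lambda\le\frac b4,\qquad\frac{C_0}a\le\frac{c_0}4 .
\end{equation}
The number of auxiliary variables is at most $4db/\Delta\le d\,a\log a$. For $1\le\gamma\le b'$ define
\[
Z(\gamma):=V^{(\gamma)}+\frac{\|\nabla h\|_2^2}{Lb'} .
\]

\smallskip\noindent\textbf{Step 1: the bath controls the position gradient.}
Apply \eqref{eq:K1} with $b'$ in place of $b$, and use \eqref{eq:Ax}. Since $2C_0^2L\lambda/b'\le c_0/4$ and $C_0/a\le c_0/4$,
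\begin{equation}\label{eq:obs}
\|\mathsf K_{b'}x\|_2\ge\frac{c_0}2\|x\|_2-\frac{C_0}{b'}\|\nabla h\|_2 .
\end{equation}
Let $u$ be the vector whose $l$-th block is $p^{b'}_l/(\lambda b\,p^b_l)$ times the $l$-th block of $v$. Then $u^\top e^{tJ}v=\kappa_{b'}(t)$, so \eqref{eq:xy} gives $\mathsf K_{b'}x=b'u^\top y$. Because $b'\le b/4$, the vector $p^{b'}$ is supported in $|l|\le n/2$. By \eqref{eq:coef},
\[
\|u\|^2=\frac1{\lambda b}\sum_l\frac{(p^{b'}_l)^2}{p^b_l}\le\frac{22n}{\lambda b}\cdot\frac{\Delta}{b'}=\frac{22}{\lambda b'} .
\]
Hence $\|\mathsf K_{b'}x\|_2^2\le22(b'/\lambda)\|y\|_2^2\le CL\|y\|_2^2$. Combining this with \eqref{eq:obs}, \eqref{eq:Vx} and $\gamma\le b'$ gives
\begin{equation}\label{eq:xZ}
\|x\|_2^2\le\frac{CL}{\gamma}\,Z(\gamma).
\end{equation}

\smallskip\noindent\textbf{Step 2: large damping.}
At $\gamma=b'$, inequalities \eqref{eq:Vx} and \eqref{eq:xZ} give $V^{(b')}\le\frac12Z(b')+CLV_0(h)/b'$. Since $b'\ge C_1a/(4\log a)$,
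\begin{equation}\label{eq:top}
Z(b')\le C\,\frac{\log a}{a}\big(LV_0(h)+L^{-1}\|\nabla h\|_2^2\big).
\end{equation}

\smallskip\noindent\textbf{Step 3: removing the damping.}
Write $\cE_\gamma$ for the form of $M_\gamma$. Let $\phi^*_\gamma$ be the Poisson solution for $M_\gamma^\top$, with partial gradients $x^*$ and $y^*$. It satisfies $\cE_\gamma(g,\phi_\gamma^*)=\Cov(h,g)$ for all $g\in H^1(\mu)$. Therefore
\[
\Cov(h,\phi^*_\gamma)=\cE_\gamma(\phi_\gamma,\phi^*_\gamma)=\Cov(h,\phi_\gamma),
\]
so $M_\gamma$ and $M_\gamma^\top$ have the same fluctuation constant. Transposition replaces $(v,J)$ by $(-v,-J)$ and leaves the kernel unchanged. Hence \eqref{eq:xZ} also holds for $x^*$, and
\[
y^*=-\int_0^\infty e^{-\gamma s}e^{-sJ}v\,P_s^*x^*\,ds .
\]
For two damping values $\gamma$ and $\tilde\gamma$,
\[
\tfrac12\big(V^{(\tilde\gamma)}-V^{(\gamma)}\big)
=\cE_\gamma(\phi_{\tilde\gamma},\phi^*_\gamma)-\cE_{\tilde\gamma}(\phi_{\tilde\gamma},\phi^*_\gamma)
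=(\gamma-\tilde\gamma)\ip{\nabla_r\phi_{\tilde\gamma}}{y^*}.
\]
The map $\gamma\mapsto\phi_\gamma$ is continuous into $H^1(\mu)$, by uniform coercivity on mean-zero functions. So $Z$ is differentiable, with $Z'(\gamma)=-2\ip y{y^*}$. Insert the integral formulas for $y$ and $y^*$, and use $(e^{-sJ}v)^\top e^{tJ}v=\lambda b\,\kappa_b(s+t)$. This gives
\[
Z'(\gamma)=2\lambda b\int_0^\infty te^{-\gamma t}\kappa_b(t)\,\ip{P_tx}{x^*}\,dt .
\]
By \eqref{eq:K2}, $e^{-T/4}\le1/b$, and \eqref{eq:xZ} for both $x$ and $x^*$,
\[
|Z'(\gamma)|\le\frac{C\lambda}{b}\|x\|_2\|x^*\|_2\le\frac{C}{\log a}\cdot\frac{Z(\gamma)}\gamma .
\]
Gr\"onwall's inequality and $b'\le a$ now give
\[
V^{(1)}\le Z(1)\le Z(b')\exp\Big(\frac{C\log b'}{\log a}\Big)\le e^CZ(b').
\]
With \eqref{eq:top}, this proves (ii). \qed

\section{Examples}

\subsection{Observables with quadratic gain}

The condition $\Cov(h,U)\ne0$ in Corollary~\ref{cor:order} cannot be dropped. Take $h=u^\top\nabla U$ with $u\in\R^d$. Integration by parts gives $\Cov(h,U)=0$. The Poisson solution is linear, with $M^\top\nabla\phi=(u,0)$. For $m=d$, $\cD=I$ and $\cQ=a\left(\begin{smallmatrix}0&-I_d\\I_d&0\end{smallmatrix}\right)$, it follows that
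\[
V(h)=\frac{2\|u\|^2}{1+a^2}
\]
for every $U$. The linear observables of Gaussian targets in \cite[Section~5]{NWWZ} are of this type. The synthetic experiments in \cite{NWWZ} use observables that are odd about a center of symmetry of $U$, up to an additive constant, so they too have $\Cov(h,U)=0$.

\subsection{Predictive observables}

For bounded $h$, $\Cov(h,U)$ is the derivative at $\tau=1$ of the mean of $h$ under the law proportional to $e^{-U/\tau}$. The lower bounds thus apply to every prediction that responds to tempering at first order.

Consider the logistic predictive probability $h(\theta)=\rho(u^\top\theta)$ with $\rho(t)=1/(1+e^{-t})$, an example covered by \cite[Proposition~3.7]{NWWZ}. If $\mu_U$ is Gaussian and $u^\top\theta\sim\mathcal N(t_0,s^2)$ with $s>0$, then
\[
\Cov(h,U)=\tfrac12s^2\,\mathbb E\rho''(t_0+s\xi),\qquad\xi\sim\mathcal N(0,1).
\]
The function $\rho''$ is odd, and negative on $(0,\infty)$. So this covariance is nonzero whenever $t_0\ne0$, and the optimal constant then has exact order $1/\min\{a,m\}$.

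\subsection{Non-reversible Langevin dynamics with a low-rank likelihood}

Let $U(\theta)=\frac12\|\theta\|^2+\Phi(X\theta)$ and $h(\theta)=\rho(u^\top\theta)$. Suppose that $u$ and the rows of $X$ span a space of dimension $k$. After a rotation, the remaining $d-k$ coordinates are Gaussian auxiliary variables. Theorems~\ref{thm:all} and~\ref{thm:cap} therefore hold with $k$ in place of $d$. In particular, ordinary non-reversible Langevin dynamics, with $m=0$, $\cD=I$ and $\|\cQ\|_{\op}\le a$, satisfies
\[
V(h)\ge\frac{2\,\cI(a)}{kL}\Cov(h,U)^2
\]
in every ambient dimension.

\section{Sharpness under Quadratic Potentials}

\begin{proposition}\label{prop:gauss}
Let $h=U=\frac12\|\theta\|^2$ and $L=1$. For every $a>0$,
\[
\inf_mV^\star_{a,m}(h)=\frac d2\,\cI(a)=\frac{2\,\cI(a)}{dL}\Cov(h,U)^2 .
\]
Moreover, equality holds in \eqref{eq:bias} for $m=0$, $M=I$ and exact gradients.
\end{proposition}

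\begin{proof}
Here $\Cov(h,U)=d/2$, so Theorem~\ref{thm:cap} gives the lower bound. The double integral defining $\cI(a)$ equals $\int_\R e^{-2|t|}|\widehat\nu(t)|^2dt$, where $\widehat\nu$ is the characteristic function of $\nu$. This functional is convex, weakly continuous and invariant under reflection. The infimum can thus be restricted to finitely supported symmetric measures.

For such a $\nu$, build $J$ from rotation blocks as before, with frequencies and weights given by the atoms of $\nu$. This gives $\|J\|_{\op}\le a$ and a unit vector $v$ with $v^\top e^{-tJ}v=\widehat\nu(t)$. After an orthogonal change of basis, $v$ is the first coordinate vector. Take $\cD=I$ and $\cQ=J\otimes I_d$.

The stationary solution of \eqref{eq:sde} is then Gaussian, with $\mathbb E[\theta_t\theta_0^\top]=e^{-t}\widehat\nu(t)I_d$. Hence
\[
V(h)=2\int_0^\infty\Cov\big(h(\theta_0),h(\theta_t)\big)\,dt=d\int_0^\infty e^{-2t}\,\widehat\nu(t)^2\,dt .
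\]
Taking the infimum over $\nu$ proves the first claim.

For $m=0$ and $M=I$, the same formula gives $V(h)=d/2$. With exact gradients, $\mu_\eta=\mathcal N(0,(1-\eta/2)^{-1}I_d)$, so $W_\eta=\frac{\eta}{2-\eta}I_d$. Both sides of \eqref{eq:bias} equal $d/4$.
\end{proof}

\section{Conclusion}

With enough Gaussian auxiliary variables, a constant anti-symmetric perturbation can make the fluctuation constant of every position observable in $H^1(\mu_U)$ arbitrarily small, even for non-convex potentials. For observables correlated with the potential, however, the gain is at most linear in the size of the perturbation. This is the order already obtained by speeding up the reversible dynamics. On one explicit observable for each potential, the reversible dynamics is exactly optimal.

Two questions remain open. We do not know whether the factor $\log a$ in Theorem~\ref{thm:upper}(ii) is necessary. Our lower bounds also use the quadratic auxiliary energy in \eqref{eq:H}, which covers all the examples of \cite{NWWZ} but not the general auxiliary energies that their framework permits.

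\end{document}
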